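# On the optimal complexity of weak stationarity for $\ell_1$-regularized optimization: threshold versus slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's proximal gradient-Newton-CG method finds a weak stationary point of $f(x)+\lambda\|x\|_1$ in $\widetilde{\mathcal O}(\varepsilon^{-7/4})$ operations. Its criterion relaxes the first-order condition twice: coordinates below a *threshold* $r=\varepsilon^{1/2}$ count as zero, and each of them receives a gradient *slack* $\tau=\varepsilon^{3/4}$. We determine how far the two relaxations can be tightened when $f$ has a globally Lipschitz gradient and Hessian. For fixed problem constants, the dimension-free complexity in function values, gradients and Hessian-vector products is
$$\Theta\big(\varepsilon^{-7/4}+\varepsilon^{-1}(\bar\tau\max\{r,\bar\tau\})^{-1/2}\big),\qquad \bar\tau=\max\{\tau,\varepsilon\}.$$
For $\tau>\varepsilon$, the upper bound adds to the initial gap a charge for the initial support, which vanishes when the method starts at the origin. Thus either relaxation can be removed without changing the exponent $7/4$, while removing both raises it to $2$. The lower bound uses a nonzero starting point. It holds in polynomial dimension for deterministic algorithms, and in much larger dimension for randomized ones.

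## 1 Introduction

We consider the oracle complexity of the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+\lambda\|x\|_1,\tag{1.1}$$
where $\lambda>0$ and $f$ is a possibly nonconvex function with Lipschitz gradient and Hessian.

Without the regularizer, $\mathcal O(\varepsilon^{-7/4})$ gradients suffice to reach $\|\nabla f\|\le\varepsilon$ [5, 6]. This rate is optimal for deterministic [7] and randomized [8] algorithms. A nonsmooth term can destroy the acceleration. Hamaguchi, Marumo and Takeda [9] proved that deterministic first-order methods need $\Omega(\varepsilon^{-2})$ calls for the usual stationarity measure, even for a quadratic on a known polytope.

Newton-CG methods recover the exponent $7/4$ by weakening the measure. Following Xie and Wright's work on bound constraints [2], Zhu [1] treats coordinates with $|x_i|\le\varepsilon^{1/2}$ as zero and allows $|\nabla_if|$ to exceed $\lambda$ by $\varepsilon^{3/4}$ on them. These exponents balance the decrease of the different steps of the method, and [1] remarks that slack $\varepsilon$ would degrade its bound to $\mathcal O(\varepsilon^{-2})$.

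*Our goal is to decide which thresholds and slacks permit acceleration by any algorithm.* Three questions arise. Is the slack needed? Is the threshold needed? Can one be exchanged for the other? Write $\tau=\varepsilon^\alpha$ and $r=\varepsilon^\beta$, and fix the problem constants.

1. A restarted proximal heavy-ball method attains $\mathcal O(\varepsilon^{-7/4})$ with threshold $\varepsilon^{1/2}$ and **no slack**, from any starting point. At a logarithmic cost it also meets the second-order condition of [1] with high probability (Theorem 3.1 and Corollary 3.1).
2. Started at the origin, it attains the same rate with slack $\varepsilon^{3/4}$ and **no threshold**, and also whenever $\alpha+\beta\le3/2$. Other starting points incur the charge in Definition 2.2.
3. If $\alpha>3/4$, $\beta>1/2$ and $\alpha+\beta>3/2$, no algorithm has a dimension-free $\mathcal O(\varepsilon^{-7/4})$ bound. We prove a lower bound that matches our upper bound for every threshold and slack (Theorem 4.1 and Corollary 4.1).

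The randomized lower bound uses a dimension given by a tower of exponentials. It therefore does not exclude faster randomized methods with factors of $\log n$. The deterministic bound excludes such improvements for deterministic methods.

**Assumption and notation.**

**Assumption 1.1.** The function $f$ is $C^2$ on $\mathbb R^n$, $\|\nabla^2f\|\le L$ everywhere, $\nabla^2f$ is $L_H$-Lipschitz, and $\varphi$ has bounded level sets. The tolerance satisfies $0<\varepsilon\le L^2/L_H$.

The constants here are global, whereas [1] requires them only near a level set. An *oracle call* at $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. An algorithm knows the starting point $x^0$ and all parameters. It may query anywhere and output any point. We write $t_\pm=\max\{\pm t,0\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_0$ for the size of the support.

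**Organization.** Section 2 defines the criteria and reviews related work. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 concludes.

## 2 Weak stationary points and related work

### 2.1 Weak stationary points

**Definition 2.1 (weak $(\varepsilon,r,\tau)$-point).** For $r,\tau\ge0$, let
$$g^{r,\tau}_i(x)=\begin{cases}\nabla_if(x)+\lambda\,{\rm sgn}(x_i),&|x_i|>r,\\ (|\nabla_if(x)|-\lambda-\tau)_+,&|x_i|\le r.\end{cases}$$
We call $x$ a weak $(\varepsilon,r,\tau)$-point if $\|g^{r,\tau}(x)\|\le\varepsilon$.

The weak $\varepsilon$-1o points of [1] are the case $(r,\tau)=(\varepsilon^{1/2},\varepsilon^{3/4})$. The case $(0,0)$ is the usual condition ${\rm dist}(0,\nabla f(x)+\lambda\partial\|x\|_1)\le\varepsilon$. The residual norm is nonincreasing in both $r$ and $\tau$. Set
$$\bar\tau=\max\{\tau,\varepsilon\},\quad \bar r=\max\{r,\bar\tau/L\},\quad \eta=\bar\tau\bar r,\quad \eta_*=\min\Big\{\eta,\frac{\varepsilon^{3/2}}{\sqrt{L_H}}\Big\},\quad m=\Big\lceil\frac{\sqrt{L\eta_*}}{\varepsilon}\Big\rceil.$$
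Since $\eta_*\ge\varepsilon^2/L$, we have
$$\sqrt{L\eta_*}\le m\varepsilon\le2\sqrt{L\eta_*}.\tag{2.1}$$

**Definition 2.2 (charged gap).** If $\tau\le\varepsilon$, let $\Gamma=\varphi(x^0)-\min\varphi$. If $\tau>\varepsilon$, let
$$\Gamma=\sup_x\big\{\varphi(x^0)-\varphi(x)+\eta\cdot\#\{i:\ x^0_i\ne0,\ |x_i|\le\bar r\}\big\}.$$

The charged gap exceeds the ordinary gap $\varphi(x^0)-\min\varphi$ by at most $\eta\|x^0\|_0$. It is never smaller, so our lower bounds also hold for the ordinary gap.

*Table 1. Special cases of the results, for fixed problem constants.*

| Threshold $r$ | Slack $\tau$ | Complexity | Gap in the upper bound |
|---|---|---|---|
| $\varepsilon^{1/2}$ | $\varepsilon^{3/4}$, as in [1] | $\Theta(\varepsilon^{-7/4})$ | ordinary |
| $\varepsilon^\beta$, $\frac12\le\beta\le1$ | $0$ | $\Theta(\varepsilon^{-(3+\beta)/2})$ | ordinary |
| $0$ | $\varepsilon^\alpha$, $\frac34\le\alpha<1$ | $\Theta(\varepsilon^{-1-\alpha})$ | charged |
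| $\varepsilon^{5/8}$ | $\varepsilon^{7/8}$ | $\Theta(\varepsilon^{-7/4})$ | charged |
| $0$ | $0$ | $\Theta(\varepsilon^{-2})$ | ordinary |

### 2.2 Related work

The log-barrier method of O'Neill and Wright [4] enforces the sign conditions of a bound-constrained problem to tolerance $\varepsilon$. It uses a different, scaled criterion, and its bound has a term linear in $n$.

Our inner iteration is a proximal version of the averaged heavy-ball method with momentum one of Marumo and Takeda [6]. Similar time stepping is used in impact mechanics [12]. Certifying stationarity by averaging over a small ball is the approach of [11], and majorizing a capped-$\ell_1$ penalty is standard in sparse estimation [13].

The lower bound builds on zero-chains and resisting oracles [10]. Separating nonconvex stages by long quadratic paths is the idea of Zhou's block chain [7]. The $\varepsilon^{-7/4}$ term of our bound is the smooth rate of [7, 8], which we obtain for the weak criterion along the way. The endpoint $\varepsilon^{-2}$ is the $\ell_1$ counterpart of [9]. Our contribution is the joint dependence on $r$ and $\tau$. Appendix A adapts the information recursion of [14] and the Gaussian conditioning argument of [15].

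## 3 The restarted proximal heavy-ball method

### 3.1 Algorithm

The method decreases a merit function $\Psi=\varphi+P$. An epoch starts at a point $z$ and works with $\Phi=f+h$, where $h$ is convex. There are three cases.

**Case I: $\tau\le\varepsilon$ and $r\ge\varepsilon/L$.** Let $P=0$ and $h=\lambda\|\cdot\|_1$.

**Case II: $\tau>\varepsilon$ and $r\ge\tau/L$.** Let $Z=\{i:|z_i|\le r/2\}$ and
$$P(x)=\tau\sum_i\min\{|x_i|,r/2\},\qquad h(x)=\lambda\|x\|_1+\tau\|x_Z\|_1+\tfrac{\tau r}{2}|Z^c|.$$

**Case III: $\tau>\varepsilon$ and $r<\tau/L$.** Let $Z=\{i:z_i=0\}$ and $P(x)=\frac{\tau^2}{4L}\|x\|_0$. Let $h(x)=\lambda\|x\|_1+P(z)$ if $x_Z=0$, and $h(x)=+\infty$ otherwise.

In each case $\Phi\ge\Psi$ and $\Phi(z)=\Psi(z)$. The remaining range, $\tau\le\varepsilon$ and $r<\varepsilon/L$, is handled by the proximal gradient method. Define
$$\mathcal R(x)\in\arg\min_y\Big\{f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+\lambda\|y\|_1+P(y)\Big\}.\tag{3.1}$$
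This model is separable, majorizes $\Psi$, and agrees with $\Psi$ at $x$. Hence $\Psi(\mathcal R(x))\le\Psi(x)$.

**Algorithm 1.** Set $z=x^0$ and $\theta=\eta_*/512$.

1. Form $h$ at $z$, and set $x_{-1}=x_0=z$.
2. For $t=0,\dots,m-1$, let $x_{t+1}={\rm prox}_{h/L}\big(2x_t-x_{t-1}-\nabla f(x_t)/L\big)$.
3. If $\Psi(\mathcal R(x_t))\le\Psi(z)-\theta$ for some $0\le t\le m$, replace $z$ by $\mathcal R(x_t)$ and go to step 1.
4. Otherwise output $\bar x=\frac1m\sum_{t=0}^{m-1}x_t$.

### 3.2 Global complexity results

Assumption 1.1 is in force throughout this subsection. With $v_t=x_t-x_{t-1}$, step 2 gives
$$s_{t+1}:=L(v_t-v_{t+1})-\nabla f(x_t)\in\partial h(x_{t+1}).\tag{3.2}$$

**Lemma 3.1.** For $1\le k\le m$,
$$\Phi(x_k)+\Phi(x_{k-1})+\frac L2\|v_k\|^2\le2\Psi(z)+\frac{L_H}6\sum_{t=1}^{k-1}\|v_t\|^3.$$

*Proof.* Convexity and (3.2) give
$$h(x_{t+1})-h(x_{t-1})\le L\|v_t\|^2-L\|v_{t+1}\|^2-\langle\nabla f(x_t),v_t+v_{t+1}\rangle.$$
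Summing over $0\le t<k$ and using $v_0=0$, we obtain
$$h(x_k)+h(x_{k-1})-2h(z)\le-L\|v_k\|^2-\langle\nabla f(x_{k-1}),v_k\rangle-\sum_{t=1}^{k-1}\langle\nabla f(x_{t-1})+\nabla f(x_t),v_t\rangle.$$
To this, add the inequality $f(x_k)-f(x_{k-1})\le\langle\nabla f(x_{k-1}),v_k\rangle+\frac L2\|v_k\|^2$ and the trapezoidal estimates
$$2f(x_t)-2f(x_{t-1})\le\langle\nabla f(x_{t-1})+\nabla f(x_t),v_t\rangle+\tfrac{L_H}6\|v_t\|^3,\qquad1\le t<k.\qquad\square$$

**Lemma 3.2.** The output of Algorithm 1 is a weak $(\varepsilon,r,\tau)$-point. In Case I, it also satisfies $\|\bar x-z\|\le r/4$.

*Proof.* Let $V=\frac18\sqrt{\eta_*/L}$, so that $\theta=LV^2/8$. By (2.1) and $\varepsilon L_H\le L^2$,
$$\frac{LV}m\le\frac\varepsilon8,\qquad mV\le\frac{\eta_*}{4\varepsilon}\le\frac14\sqrt{\frac\varepsilon{L_H}},\qquad\frac{L_H}6mV^3\le\theta.$$
In the last epoch, $\Phi(x_t)\ge\Psi(x_t)\ge\Psi(\mathcal R(x_t))>\Psi(z)-\theta$ for all $t$. If $\|v_t\|\le V$ for $t<k$, then Lemma 3.1 yields $\frac L2\|v_k\|^2\le3\theta$ and $\Phi(x_k)\le\Psi(z)+2\theta$. By induction,
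$$\|v_t\|\le V,\qquad\Phi(x_t)-\Psi(\mathcal R(x_t))<3\theta\qquad(0\le t\le m).\tag{3.3}$$

In particular, $\|x_t-\bar x\|\le mV$. Let $\bar s=\frac1m\sum_{t=1}^ms_t$. Average (3.2) and expand $\nabla f(x_t)$ at $\bar x$. The linear terms cancel, so
$$\|\nabla f(\bar x)+\bar s\|\le LV/m+\tfrac{L_H}2(mV)^2\le\varepsilon.$$
It remains to show that $\bar s_i=\lambda\,{\rm sgn}(\bar x_i)$ when $|\bar x_i|>r$, and that $|\bar s_i|\le\lambda+\tau$ otherwise.

*Case I.* We have $|\bar s_i|\le\lambda$ for all $i$, and $mV\le r/4$. If $|\bar x_i|>r$, every iterate has the sign of $\bar x_i$ in coordinate $i$.

*Case II.* By (3.3),
$$\Phi(x_t)-\Psi(x_t)=\tau\sum_{i\in Z}(|x_{t,i}|-r/2)_++\tau\sum_{i\notin Z}(r/2-|x_{t,i}|)_+<\tau r/4.$$
Thus $|\bar x_i|\le r$ on $Z$, where also $|\bar s_i|\le\lambda+\tau$. Outside $Z$ we have $|x_{t,i}|>r/4$. Since $V\le r/8$, these coordinates keep their signs, and $\bar s_i=\lambda\,{\rm sgn}(\bar x_i)$.

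*Case III.* By (3.3), no change of a single coordinate lowers the model (3.1) at $x_t$ by $\tau^2/(10L)$.

Suppose $i\in Z$ and $|\nabla_if(x_t)|>\lambda+\tau$. A step of length $\tau/L$ in that coordinate lowers the model by at least $\tau^2/(4L)$, which is impossible. As $s_{t+1,i}=-\nabla_if(x_t)$ on $Z$, we get $|\bar s_i|\le\lambda+\tau$ and $\bar x_i=0$ there.

Now suppose $0<|x_{t,i}|\le V$, and recall that $V\le\tau/(8L)$. Put $u={\rm sgn}(x_{t,i})\nabla_if(x_t)+\lambda$. If $u\le-\tau$, moving away from zero by $\tau/L$ lowers the model by at least $\tau^2/(2L)$. If $u>-\tau$, setting the coordinate to zero lowers it by at least $(\frac14-\frac18-\frac1{128})\tau^2/L$. Both are impossible. Every nonzero coordinate therefore exceeds $V$ in absolute value. By induction on $t$, the coordinates outside $Z$ keep their signs. $\square$

**Theorem 3.1.** Under Assumption 1.1, for all $r,\tau\ge0$, a deterministic method that uses only function values and gradients finds a weak $(\varepsilon,r,\tau)$-point with at most
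$$6\Big(\frac{512\,\Gamma}{\eta_*}+1\Big)\frac{\sqrt{L\eta_*}}\varepsilon$$
oracle calls.

*Proof.* In Cases II and III, coordinate $i$ contributes at most $\eta$ to $P(x^0)-P(x)$. Its contribution is positive only if $x_i^0\ne0$ and $|x_i|\le\bar r$. Hence $\Psi(x^0)-\inf\Psi\le\Gamma$ in all three cases. There are at most $\Gamma/\theta+1$ epochs, each using $2(m+1)\le6\sqrt{L\eta_*}/\varepsilon$ calls.

In the remaining range, $\eta_*=\varepsilon^2/L$. A proximal gradient step $x\mapsto x^+$ with stepsize $1/L$ lowers $\varphi$ by at least $\frac L2\|x^+-x\|^2$, and $\|g^{0,0}(x^+)\|\le2L\|x^+-x\|$. So $8L\Gamma/\varepsilon^2+1$ calls suffice. $\square$

The next result recovers the second-order guarantee of [1] without the slack. As in [1], let $S$ be diagonal, with $S_{ii}=1$ if $|\bar x_i|>\varepsilon^{1/2}$ and $S_{ii}=\bar x_i$ otherwise.

**Corollary 3.1.** Fix $L$, $L_H$ and a bound on the ordinary gap. For small $\varepsilon$ and $\delta\in(0,1)$, with probability at least $1-\delta$, $\mathcal O(\varepsilon^{-7/4}\log(n/(\delta\varepsilon)))$ calls suffice to find a weak $(\varepsilon,\varepsilon^{1/2},0)$-point $\bar x$ with $S\nabla^2f(\bar x)S\succeq-\varepsilon^{1/2}I$.

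*Proof.* Let $\varepsilon_h=\varepsilon^{1/2}$. Run Case I with zero slack and threshold $r'=\varepsilon_h\min\{1,\frac1{6L},\frac1{4L_H}\}$. At its output, let $F=\{i:|\bar x_i|>r'\}$.

Apply randomized Lanczos [3, Lemma 2] to the principal submatrix $\nabla^2f(\bar x)_F$. With $\mathcal O(\varepsilon^{-1/4}\log(n/\delta'))$ products, it either finds a unit vector $u$ of curvature at most $-\varepsilon_h/4$, or certifies that the submatrix is $\succeq-\frac{\varepsilon_h}2I$. A false certificate has probability at most $\delta'$.

Suppose $u$ is found, and extend it by zeros. Since $\|\bar x-z\|\le r'/4$, the points $z\pm r'u/2$ have the signs of $z$. The mean of their objective values is at most
$$\varphi(z)+\frac{r'^2}8\Big(-\frac{\varepsilon_h}4+\frac{L_Hr'}4+\frac{L_Hr'}6\Big)\le\varphi(z)-\frac{r'^2\varepsilon_h}{64}.$$
Restart from the better point. There are $\mathcal O(\varepsilon^{-3/2})$ epochs and Lanczos runs in total, so we take $\delta'$ of order $\delta\varepsilon^{3/2}$.

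Suppose instead that a correct certificate is issued. Since $\|S\|\le1$ and $|S_{ii}|\le r'$ outside $F$,
$$S\nabla^2f(\bar x)S\succeq-(\varepsilon_h/2+3Lr')I\succeq-\varepsilon_hI.\qquad\square$$

## 4 The lower bound

The hard instance is a chain of stages. Each stage lowers the objective by order $\eta_*$ and takes $m$ matrix-vector products to traverse. The $\ell_1$ norm is not rotation invariant, so we hide each variable among many decoy coordinates and slightly perturb the Hessian.

The weak criterion creates a further difficulty. An algorithm can move all decoys a little at no cost in the residual, and the perturbation can add these moves up to a large force on the chain. A second hidden path rules this out. Whenever the total displacement is large, weak stationarity forces the last variable of that path to be large too.

### 4.1 Construction

Fix $\Delta$ and assume
$$\varepsilon L_H\le L^2,\qquad\lambda L_H\ge(\bar\tau/\bar r)^2,\qquad\Delta\ge2\cdot10^8\eta_*.\tag{4.1}$$
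The middle condition holds whenever $\lambda L_H\ge L^2$. Multiplying $f,\lambda,L,L_H,\varepsilon,\tau,\Delta$ by a common factor changes neither (4.1) nor the problem, so we take $L=20$.

**Scales.** There are two cases. The height $H$ is fixed below.

- **Case A: $\eta_*=\eta$.** Let $\tau_0=\bar\tau$, $r_0=\bar r$ and $o=0$.
- **Case B: $\eta_*<\eta$.** Let $\tau_0=\varepsilon$, $r_0=\sqrt{\varepsilon/L_H}$ and $o=H$.

In both cases, $\tau_0r_0=\eta_*$ and $\varepsilon\le\tau_0\le20r_0$. Put
$$\kappa=\frac{\tau_0}{1000r_0},\quad a=10^5r_0,\quad b=\sqrt{\frac{3\kappa}m},\quad T=\Big\lfloor\frac\Delta{20\kappa a^2}\Big\rfloor,\quad N=T(m+3).$$
Then $\kappa\le\frac1{50}$, $\kappa a=100\tau_0$, $\kappa a^2=10^7\eta_*$ and $T\ge1$. Also put
$$c=\frac1{4N^2},\qquad\mu=\frac\kappa{200N^2},\qquad\sigma=\min\Big\{\mu,\frac{c^2}4,\frac{\varepsilon L_H}2\Big\},$$
and fix $H>\max\{2\bar r,\ r+\varepsilon/\sigma,\ 2\tau/c,\ 4\sqrt{\eta/\mu}\}$.

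**Two paths.** Define symmetric matrices $K$ and $K'$ by
$$w^\top Kw=\sum_{j=1}^m(w_j-w_{j-1})^2+\frac{w_0^2+w_m^2}m,\qquad y^\top K'y=y_1^2+\sum_{j=2}^N(y_j-y_{j-1})^2.$$
The Cauchy–Schwarz inequality gives the first two relations below, and direct substitution gives the third:
$$K\succeq\frac I{4m^2},\qquad K'\succeq\frac I{N^2},\qquad(K^{-1})_{j,0}=(K^{-1})_{m-j,m}=\frac{2m-j}3.\tag{4.2}$$
For $w_i\in\mathbb R^{m+1}$ and $p_i,q_i\in\mathbb R$, with the constant $q_0=a$, let
$$U=\sum_{i=1}^T\Big[\tfrac12w_i^\top Kw_i-b(q_{i-1}w_{i,0}+p_iw_{i,m})+\kappa\big(\tfrac32p_i^2+\tfrac32q_i^2-2p_iq_i\big)\Big]-\kappa q_T^2.$$
The *nodes* are the variables in the two lists
$$w_{1,0},\dots,w_{1,m},\,p_1,\,-q_1,\,w_{2,0},\dots,p_T,\,-q_T\qquad\text{and}\qquad y_1,\dots,y_N.$$
Each list has length $N$. The *depth* of a node is its position in its list.

In these variables, the Hessian of $U+\frac12y^\top K'y$ has diagonal entries in $[\kappa,2]$. Its off-diagonal part $B$ joins only consecutive nodes of a list, and its row sums give $\|B\|\le2$.

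**Decoys.** Let $n=2Nk$, and give each node $j$ a block of $k$ coordinates. A *placement* $\pi$ selects one coordinate $\pi_j$ in each block, always the first one for the two nodes of depth one. The other coordinates are decoys.

Let $\Pi$ be the matrix whose columns are the selected coordinate vectors. Let $\Lambda$ be the diagonal matrix that repeats each node's diagonal Hessian entry throughout its block. We call $(\pi,A)$ *admissible* if $A$ is symmetric and
$$A=\Lambda+\Pi B\Pi^\top+E,\qquad\|E\|\le\sigma.$$

**The objective.** Set $x^0_i=o$ on the $p$-blocks, $x_i^0=o+a$ on the $q$-blocks, and $x_i^0=H$ elsewhere. Write $d=x-x^0$, and give node $j$ the value $d_{\pi_j}$. Let $\mathcal W$ be the union of the $p$- and $q$-blocks.

Let $\chi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\chi''(s)=\min\{L_Hs/2,\,40\kappa\}$ for $s\ge0$. Define
$$\omega(d)=c\Big(\sqrt{L_H^{-2}+\|d\|^2}-L_H^{-1}\Big),$$
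$$f(x)=\tfrac12d^\top Ad-ba\,w_{1,0}-\omega y_1+\tfrac12\omega^2+\sum_{i\in\mathcal W}\chi(o-x_i)-\lambda\mathbf 1^\top x.\tag{4.3}$$
Only $A$ is unknown in (4.3). Hence two products with $A$ simulate one oracle call.

Let $\zeta=y-\omega\mathbf 1$. Then $\varphi(x^0)=0$ and
$$\varphi(x)=U+\tfrac12\zeta^\top K'\zeta+\tfrac12\sum_{i\ \rm decoy}\Lambda_{ii}d_i^2+\tfrac12d^\top Ed+\sum_{i\in\mathcal W}\chi(o-x_i)+2\lambda\|x_-\|_1.\tag{4.4}$$
For $s\ge0$ we have $\chi'(s)\ge40\kappa s-(40\kappa)^2/L_H$. By (4.1) and the choice of scales,
$$\chi'(s)+2\lambda\ge40\kappa s\ \ \text{(Case A)},\qquad\chi'(s)\ge40\kappa s-\tau_0\ \ \text{(Case B)}.\tag{4.5}$$

### 4.2 Properties of the instance

**Lemma 4.1.** For every admissible pair, (4.3) satisfies Assumption 1.1, and $\Gamma\le\Delta$.

*Proof.* *Smoothness.* Let $\rho=\sqrt{L_H^{-2}+\|d\|^2}$. Along any unit direction,
$$|\zeta_1|\le2\rho,\qquad|\zeta_1'|\le2,\qquad|\zeta_1''|\le c/\rho,\qquad|\zeta_1'''|\le3c/\rho^2.$$
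Therefore $-\omega y_1+\frac12\omega^2=\frac12\zeta_1^2-\frac12y_1^2$ has second derivative bounded by $6$ and third derivative bounded by $12c/\rho\le L_H/2$. The Hessian of the $\chi$-terms has norm at most $1$ and is $(L_H/2)$-Lipschitz. Since $\|A\|\le5$, both smoothness bounds hold.

*Growth.* By (4.2), for scalars $p,q$,
$$\min_w\big\{\tfrac{12}{26}w^\top Kw-b(qw_0+pw_m)\big\}=-\tfrac{13}{12}\kappa(q^2+qp+p^2)\ge-\kappa\big(\tfrac98q^2+qp+\tfrac98p^2\big).$$
Apply this to each stage, and write $p=(p_1,\dots,p_T)$ and $q=(q_1,\dots,q_T)$. We obtain
$$U\ge\tfrac1{26}\sum_iw_i^\top Kw_i+\kappa\Big[\tfrac38(\|p\|^2+\|q\|^2)-\sum_ip_i(2q_i+q_{i-1})-\tfrac98a^2\Big].$$
Let $s^p=p_-$ and $s^q=(q-a\mathbf 1)_+$. These are the values of $(o-x_i)_+$ at the selected coordinates in $\mathcal W$. We have $p_iq_j\le|p_i|(a+s^q_j)+s^p_i|q_j|$ for $j\ge1$, and $p_1q_0\le a|p_1|$. Thus
$$\begin{aligned}\sum_ip_i(2q_i+q_{i-1})&\le3a\sqrt T\|p\|+3\|p\|\|s^q\|+3\|q\|\|s^p\|\\&\le\tfrac14(\|p\|^2+\|q\|^2)+18\big(Ta^2+\|s^p\|^2+\|s^q\|^2\big).\end{aligned}$$
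By (4.5), each entry $s$ of $s^p$ or $s^q$ contributes at least $20\kappa s^2-\tau_0s\ge18\kappa s^2-10^{-4}\kappa a^2$ to the last two terms of (4.4). Consequently $\varphi(x)\ge Q-\frac\sigma2\|d\|^2-20T\kappa a^2$, where
$$Q=\tfrac1{26}\sum_iw_i^\top Kw_i+\tfrac\kappa8(\|p\|^2+\|q\|^2)+\tfrac12\zeta^\top K'\zeta+\tfrac\kappa2\sum_{i\ \rm decoy}d_i^2.$$
Since $0\le\omega\le c\|d\|$, we have $\|y\|^2\le2\|\zeta\|^2+\frac18\|d\|^2$. With (4.2), this gives
$$Q\ge\frac\kappa{104N^2}\big(\|d\|^2-\|y\|^2+2\|\zeta\|^2\big)\ge\mu\|d\|^2.$$
Hence $\varphi(x)\ge Q/2-\Delta$. The level sets are bounded, and the ordinary gap is at most $\Delta$.

*Charge.* Consider the coordinates with $x_i^0\ne0$ and $|x_i|\le\bar r$. Those with $x_i^0\ge H$ have $|d_i|\ge H/2$, so their total charge is at most $\mu\|d\|^2/4\le Q/4$. The others occur only in Case A and lie in $q$-blocks. Each has $|d_i|\ge a/2$ and contributes at least $\kappa a^2/32\ge4\eta$ to $Q$. The whole charge is therefore at most $Q/2$, and $\Gamma\le\Delta$. $\square$

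We say that $d$ *exposes an end* if $d\ne0$ and $|d_{\pi_j}|\ge\sigma\|d\|$ for a node $j$ of depth $N$.

**Lemma 4.2.** If $x$ is a weak $(\varepsilon,r,\tau)$-point for an admissible pair, then $d=x-x^0$ exposes an end.

*Proof.* Write $g=g^{r,\tau}(x)$ and $u=\nabla f(x)+\lambda\mathbf 1$. Definition 2.1 gives
$$u_i=g_i\ \text{ if }x_i>r,\qquad u_i=2\lambda+g_i\ \text{ if }x_i<-r,\qquad u_i\ge-\tau-|g_i|\ \text{ always}.\tag{4.6}$$
Let $\xi=Ed-\zeta_1\nabla\omega$, so that $\|\xi\|\le\sigma\|d\|+c\|\zeta\|$. On the selected coordinates of the second path, $u=K'\zeta+\xi$.

Let $i$ be the coordinate of $y_j$. If $x_i\le r$, then $\zeta_j\le-H/2$, and so $\tau|\zeta_j|\le c\zeta_j^2$. Thus (4.6) gives $\zeta_ju_i\le|\zeta_j||g_i|+c\zeta_j^2$, whether or not $x_i\le r$. Summing over $j$,
$$N^{-2}\|\zeta\|^2\le\zeta^\top K'\zeta\le(\varepsilon+\sigma\|d\|)\|\zeta\|+2c\|\zeta\|^2,$$
and therefore
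$$\|\zeta\|\le2N^2(\varepsilon+\sigma\|d\|).\tag{4.7}$$

**Large displacement: $\sigma\|d\|>\varepsilon$.** Here $\|d\|>2/L_H$, so $\omega\ge c\|d\|/2$. By (4.7), $\|\zeta\|\le\sigma\|d\|/c\le c\|d\|/4$. Hence $y_N\ge c\|d\|/4\ge\sigma\|d\|$.

**Small displacement: $\sigma\|d\|\le\varepsilon$.** Now $\|\xi\|\le2\varepsilon$, and every coordinate with $x_i^0\ge H$ satisfies $x_i>r$. It follows that $\|\nabla_{w_i}U\|\le3\varepsilon$.

By (4.2), the two end columns of $bK^{-1}$ have norm at most $2m\sqrt\kappa$. By (2.1), $6m\sqrt\kappa\,\varepsilon\le2\tau_0$. Solving for $w_i$ therefore gives
$$|bw_{i,0}-\kappa(2q_{i-1}+p_i)|\le2\tau_0,\qquad|bw_{i,m}-\kappa(q_{i-1}+2p_i)|\le2\tau_0.\tag{4.8}$$

Take a selected coordinate $\ell\in\mathcal W$, and let $s=(o-x_\ell)_+$. The derivative of $U$ with respect to its node is $G=u_\ell-\xi_\ell+\chi'(s)$. We claim that
$$G\ge40\kappa s-5\tau_0,\qquad\text{and}\qquad G\le3\tau_0\ \text{ if }x_\ell>o+r_0.\tag{4.9}$$
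The second inequality follows from (4.6). The first follows from (4.5) and (4.6) in Case B, and also in Case A when $x_\ell<-r$. In Case A with $x_\ell\ge-r$, it holds because $G\ge-4\tau_0$ and $40\kappa s\le\tau_0$.

Now measure $p$ and $q$ in units of $a$, so that $q_0=1$. Put $p_{T+1}=0$ and $\delta=7\tau_0/(\kappa a)=0.07$. Substituting (4.8) into (4.9) gives, for $1\le i\le T$,
$$p_i-2q_i-q_{i-1}\ge40(p_i)_--\delta,\tag{4.10}$$
$$q_i\ge1-\delta\quad\text{or}\quad q_i\ge2p_i+p_{i+1}-\delta.\tag{4.11}$$
Let $M=\max_i(p_i)_-$. By (4.11), $q_i\ge-3M-\delta$ for all $i$. If $M>0$, then (4.10) at a maximizing index gives $8M+3\delta\ge40M-\delta$. So $M\le\delta/8$, and in particular $p_i\ge-\delta$ and $q_i\ge-2\delta$.

Suppose $q_{i-1}\ge1-\delta$. Then (4.10) gives $p_i\ge1-6\delta$. Since $2-14\delta>1$, either alternative in (4.11) gives $q_i\ge1-\delta$. By induction, $q_T\ge1-\delta$. In the original units, $q_T\ge a/2\ge\varepsilon\ge\sigma\|d\|$. $\square$

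The next lemma is proved in Appendix A.

**Lemma 4.3.** Consider algorithms that compute at most $N-2$ products with $A$ and then output a vector $d$.

(a) If $k\ge72N^2/\sigma^2$, every deterministic algorithm fails to expose an end for some admissible pair.

(b) If $k$ is sufficiently large in terms of $N$ and $\sigma$, there is a distribution on admissible pairs under which every randomized algorithm exposes an end with probability at most $1/3$.

### 4.3 Global complexity results

**Theorem 4.1.** Assume (4.1), and consider algorithms that make at most
$$10^{-9}\,\frac{\Delta\sqrt L}{\varepsilon\sqrt{\eta_*}}=10^{-9}\,\Delta\sqrt L\,\max\Big\{\frac{L_H^{1/4}}{\varepsilon^{7/4}},\ \frac1{\varepsilon\sqrt{\bar\tau\bar r}}\Big\}$$
oracle calls on instances $(f,x^0)$ satisfying Assumption 1.1 and $\Gamma\le\Delta$.

(a) Every deterministic algorithm fails to output a weak $(\varepsilon,r,\tau)$-point on some instance whose dimension is polynomial in $L\Delta/\varepsilon^2$ and $L^2/(\varepsilon L_H)$.

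(b) In a sufficiently large dimension, there is a distribution on instances under which every randomized algorithm outputs such a point with probability at most $1/3$.

*Proof.* We have $N-2\ge Tm$ and $T\ge\Delta/(4\cdot10^8\eta_*)$. By (2.1), the stated number of calls is at most $(N-2)/2$, so $N-2$ products with $A$ simulate the algorithm. Both assertions follow from Lemmas 4.1–4.3.

For the dimension in (a), note that $N=\mathcal O(L\Delta/\varepsilon^2)$. Also $r_0\le\sqrt{\varepsilon/L_H}$, so $\kappa\ge\sqrt{\varepsilon L_H}/1000$ under the normalization $L=20$. Hence $1/\sigma$ and $n=2N\lceil72N^2/\sigma^2\rceil$ are polynomially bounded. $\square$

Under (4.1), Theorems 3.1 and 4.1 agree up to a universal constant.

**Corollary 4.1.** Fix $L,L_H,\lambda,\Delta>0$. Let $\tau=\varepsilon^\alpha$ and $r=\varepsilon^\beta$, where $\alpha,\beta\in[0,\infty]$ and $\varepsilon^\infty=0$. As $\varepsilon\downarrow0$, the dimension-free complexity of finding a weak $(\varepsilon,r,\tau)$-point under Assumption 1.1 and $\Gamma\le\Delta$ is $\Theta(\varepsilon^{-\nu})$, where
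$$\nu=\max\Big\{\frac74,\ 1+\frac12\min\{2,\ 2\alpha,\ \alpha+\beta,\ 1+\beta\}\Big\}.$$
This holds for deterministic algorithms, and for randomized algorithms with success probability at least $1/2$.

*Proof.* We have $\eta=\Theta(\varepsilon^{\min\{2,2\alpha,\alpha+\beta,1+\beta\}})$, so Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 4.1 with $\min\{L,\sqrt{\lambda L_H}\}$ in place of $L$. Then (4.1) holds for small $\varepsilon$. This replacement changes $\eta$ by at most a constant factor and can only increase $\bar r$, $\eta$ and $\Gamma$. The hard instances therefore belong to the original class. $\square$

**Remark 4.1.** For $r=\varepsilon^{1/2}$ and $\tau=0$, Theorem 4.1 gives $\Omega(\varepsilon^{-7/4})$ even when $L_H=\varepsilon/\lambda$. Smooth problems with this value of $L_H$ need only $\mathcal O(L_H^{1/4}\varepsilon^{-7/4})=\mathcal O(\varepsilon^{-3/2})$ calls [6]. In this regime the extra cost is due to the regularizer.

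## 5 Conclusions

The exponent $7/4$ in the operation complexity of [1] is optimal for its weak criterion, but the criterion can be strengthened at the same rate. With the gap of Definition 2.2, a dimension-free $\mathcal O(\varepsilon^{-7/4})$ bound exists exactly when $\bar\tau\bar r=\Omega(\varepsilon^{3/2})$.

Three questions are not settled here:

- whether the charge can be removed from the upper bound when $\tau>\varepsilon$;
- whether the lower bound holds with $x^0=0$;
- whether randomization improves the trade-off in polynomial dimension.

## Appendix A. Proof of Lemma 4.3

**(a)** Let $v_1,\dots,v_{N-2}$ be the queries, and let $v_{N-1}=d$. We construct a matrix $\widetilde\Pi$ with columns $u_j$, and answer according to $A=\Lambda+\widetilde\Pi B\widetilde\Pi^\top$. At depth one, let $u_j=e_{\pi_j}$.

Once $v_t$ is issued, let $R_t$ be the projector onto ${\rm span}(v_1,\dots,v_t)$. Since ${\rm tr}\,R_t\le t$, each block contains a coordinate $i$ with $\|R_te_i\|^2\le t/k$. For each node $j$ of depth $t+1$, choose such a coordinate as $\pi_j$ and set $u_j=(I-R_t)e_{\pi_j}$.

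All columns of depth greater than $t$ are orthogonal to $v_t$. Thus $Av_t$ involves only columns of depth at most $t+1$, which have already been chosen. The answers are therefore consistent with the final matrix.

Finally, $\|\widetilde\Pi-\Pi\|\le N\sqrt{2/k}\le\sigma/6$, so $\|E\|\le2(\sigma/3+\sigma^2/36)\le\sigma$. For a node of depth $N$ and $d\ne0$,
$$|d_{\pi_j}|=|\langle d,R_{N-1}e_{\pi_j}\rangle|\le\sqrt{N/k}\,\|d\|<\sigma\|d\|.$$

**(b)** Choose the $\pi_j$ of depth at least two independently and uniformly. Independently, let $E=\gamma(X+X^\top)/\sqrt2$, where $\gamma=\sigma/(4\sqrt n)$ and $X$ has independent standard normal entries. We condition on $\|E\|\le\sigma$ at the end.

Fix the algorithm's random seed. We may assume that its queries $v_1,\dots,v_{N-2}$ are orthonormal and that its output $v_{N-1}$ is a unit vector. Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of $A$, the new information in answer $t$ is $Y_t=P_t(A-\Lambda)v_t$. Given $\pi$ and the past,
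$$Y_t\sim\mathcal N\big(P_t\Pi B\Pi^\top v_t,\ \gamma^2(P_t+v_tv_t^\top)\big).\tag{A.1}$$
Indeed, by orthogonal invariance, each query reveals one row and column of the remaining Gaussian matrix. Its compression to the orthogonal complement is an independent matrix of the same type.

Write $\Pi^\top v_t=a_t+b_t$, where $a_t$ contains the entries of depth at most $t$ and $b_t$ contains the rest. Define
$$C_t=\frac{64N}{\sigma^2}\sum_{l<t}S_l,\qquad S_t=\exp\big(4N(1+C_t)\big),\qquad\mathcal E_t=\{\|b_t\|^2>S_t/k\}.$$
The numbers $S_t$ do not depend on $k$. We compare the true law of $(\pi,Y_1,\dots,Y_{N-2})$ with two others:

- under $\mathbb P_0$, the vector $b_t$ is always omitted from the mean in (A.1);
- under $\mathbb P_1$, it is omitted only when $\mathcal E_t$ occurs.

Under $\mathbb P_0$, the answer $Y_l$ involves the placement only up to depth $l+1$. So $v_t$ is independent of the placement at depths greater than $t$. Hence $\mathbb E_0\|b_t\|^2\le1/k$, and $\mathbb P_0(\mathcal E_t)\le1/S_t$.

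The covariance in (A.1) is at least $\gamma^2I$ on the range of $P_t$. By the chain rule, the Kullback–Leibler divergence ${\rm KL}(\mathbb P_1\|\mathbb P_0)$ on $(\pi,Y_1,\dots,Y_{t-1})$ is at most
$$\sum_{l<t}\frac{\|B\|^2S_l}{2\gamma^2k}\le C_t.$$
The data-processing inequality, applied to the indicator of $\mathcal E_t$, now gives
$$\mathbb P_1(\mathcal E_t)\le\frac{C_t+\log2}{\log S_t}\le\frac1{4N},\qquad1\le t\le N-1.$$
The true law agrees with $\mathbb P_1$ on the event that no $\mathcal E_t$ occurs. This event therefore has true probability at least $3/4$. On it, the output exposes no end, provided that $k>S_{N-1}/\sigma^2$.

The Gaussian bound $\mathbb P(\|X\|>2\sqrt n+t)\le e^{-t^2/2}$ [16] gives $\mathbb P(\|E\|>\sigma)\le e^{-n/3}<1/4$. Conditioning on $\|E\|\le\sigma$ yields a distribution on admissible pairs with success probability at most $1/3$. Averaging over the seed completes the proof. $\square$
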